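\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{The Settling Time of Best-Response Power Control in Dense NOMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many rounds of simultaneous best responses selfish uplink users need to reach equilibrium in the mean-field power control game of Wu, Wu, Huang and Shi. That work guarantees convergence when the load $\alpha$, the number of users per chip, is below one. We treat all loads, assuming that users may stay silent and that the power cap does not bind. Under CDMA, the updates can oscillate forever once $\alpha\ge1$. Under NOMA with perfect strongest-first cancellation, they always converge. For a class of regular fading laws, we show that at high load the equilibrium spreads as a front from weak to strong users, and we find the number of rounds needed for a fixed small relative error up to an additive constant. For Rayleigh fading it is $eT-\frac52\ln T+O(1)$, where $T$ is the load of the users who transmit at equilibrium. The logarithmic term combines a Bramson correction with a contribution from the tail of the fading law. The estimate extends, in probability, to $N$ users with independent gains and spreading length between $\sqrt N$ and $o(N)$. The worst case over all fading densities with finite mean is $\omega\alpha-\frac{3}{2\ln\omega}\ln\alpha+O(1)$ rounds, where $\omega\approx3.59$ solves $\omega\ln\omega=\omega+1$.
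\end{abstract}

\begin{IEEEkeywords}
Aggregative game, best-response dynamics, successive interference cancellation, NOMA, travelling front.
\end{IEEEkeywords}

\section{Introduction}
Distributed power control lets each transmitter react to the interference that it experiences. The resulting equilibrium describes the network only if it is reached before the channels change, so the number of update rounds matters. This is a particular concern for non-orthogonal multiple access (NOMA), which is meant to serve more users than there are signal dimensions.

Convergence of distributed power updates has a long history. Foschini and Miljanic~\cite{FM} and Yates~\cite{Yates} treated users with fixed quality targets, and Feyzmahdavian et al.~\cite{FJC} obtained geometric rates for contractive interference functions. For users who trade rate against a linear power cost, Alpcan et al.~\cite{Alpcan} proved convergence in code-division multiple access (CDMA) when the spreading gain is large compared with the number of users. Scutari et al.~\cite{SPB} gave spectral radius conditions for iterative water-filling. Equilibria under successive interference cancellation (SIC) were studied, for energy-efficiency utilities, by Bonneau et al.~\cite{Bonneau} and Lasaulce et al.~\cite{Lasaulce}.

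The closest work is that of Wu et al.~\cite{WWHS}, whose model and algorithm we use. They show that for loads $\alpha<1$ the best-response map is a contraction with factor $\alpha$, under both CDMA and NOMA. Their guarantee is therefore the same for the two protocols, and it ends where overloading begins. Two standard observations go somewhat further for NOMA. With $N$ users, the triangular interference pattern forces termination within $N$ rounds. In the mean-field limit, the classical estimate for Picard iteration gives convergence at any load. We determine how long convergence actually takes, and find that neither bound is sharp.

The answer is related to a different literature. Bramson~\cite{Bramson} found a logarithmic correction, with the characteristic factor $3/2$, to the position of a Fisher--KPP front. Its counterpart for branching random walks was established by Addario-Berry and Reed~\cite{AR} and refined by A\"id\'ekon~\cite{Aidekon}, and recent work covers lattices~\cite{Hu} and triangular reaction--diffusion systems~\cite{Stav}. Addario-Berry and Ford~\cite{AF} showed that a random recursive tree on $m$ nodes has expected height $e\ln m-\frac32\ln\ln m+O(1)$. Our constants $e$ and $3/2$ have the same origin as theirs. Brunet and Derrida~\cite{BD} analysed a lattice front whose only nonlinearity is saturation, as is the case here. We borrow the barrier method of~\cite{AR,Aidekon,AF}. We know of no earlier use of these ideas for power control dynamics.

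Three difficulties arise:
\begin{itemize}
\item[(1)] At high load the errors \textbf{grow and oscillate} before they decay, so a contraction factor does not describe them;
\item[(2)] The constraint that \textbf{power is nonnegative} is active for most of the transient, and it changes the answer by an unbounded amount;
\item[(3)] The error saturates at the equilibrium power itself, which \textbf{varies with the user and the load}. Results for homogeneous fronts therefore do not apply directly.
\end{itemize}

Our contributions, all for zero minimum power and a nonbinding cap, are the following. Items (2)--(4) concern perfect strongest-first SIC and a fixed small relative tolerance.
\begin{itemize}
\item[(1)] If SIC leaves a fraction $\eta$ of each cancelled signal, convergence is guaranteed for all fading laws \textbf{exactly when} $\alpha<\ln(1/\eta)/(1-\eta)$ (\textbf{Theorem~\ref{thm:eta}});
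\item[(2)] For regular fading (Assumption~\ref{as:reg}), we locate the front and determine the \textbf{settling time up to an additive constant} (\textbf{Theorem~\ref{thm:main}}). This is the main result;
\item[(3)] Nearly identical users form the \textbf{slowest population}, and we find its settling time to the same precision (\textbf{Theorem~\ref{thm:worst}});
\item[(4)] The settling time in (2) also holds, in probability, for a \textbf{finite population} of $N$ users with spreading length $\sqrt N\le n_s=o(N)$ (\textbf{Theorem~\ref{thm:finite}}).
\end{itemize}

Section~\ref{sec:pre} recalls the game, and Section~\ref{sec:form} defines the settling time. Section~\ref{sec:cdma} treats CDMA and imperfect cancellation, and Section~\ref{sec:noma} treats NOMA. Different populations are compared in Section~\ref{sec:comp}. Section~\ref{sec:ind} describes the transient of a single user, and Section~\ref{sec:con} lists open questions. The longer proofs are in the appendices.

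\subsection*{Notations:}
We write $x_+=\max\{x,0\}$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants never depend on the load. A sequence bounded in probability is denoted by $O_P(1)$. Functions on an interval are extended by zero, and $Vg(t)=\int_0^tg(s)\,ds$.

\section{Preliminaries on the power control game}\label{sec:pre}
\subsection{Channel and receiver}
In the model of~\cite{WWHS}, $N$ users share a Gaussian uplink with noise level $N_0>0$ and signatures of length $n_s$. The squared cross-correlation of two signatures is taken to be $1/n_s$. This is its mean for random signatures~\cite{TH}, so the model makes sense at every load $\alpha=N/n_s$. In the mean-field limit a user is identified by its power gain $\theta>0$. The gains have density $f$ and tail $\bar F(\theta)=\int_\theta^\infty f$, and $\theta_{\max}\le\infty$ is the upper end of their support.

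A strategy profile is a measurable map $p$ from gains to a power interval $\mathcal E$. User $\theta$ faces the noise plus interference
\begin{equation}\label{eq:I}
I_p(\theta)=N_0+\alpha\E\big[p(\theta')\theta'(\mathbf 1_{\{\theta'<\theta\}}+\eta\mathbf 1_{\{\theta'>\theta\}})\big],
\end{equation}
where $\theta'$ has density $f$. The two protocols of~\cite{WWHS} are CDMA ($\eta=1$) and NOMA with perfect strongest-first SIC ($\eta=0$). Intermediate values model a cancellation residual, as in Andrews and Meng~\cite{AM}.

\subsection{Utility and best response}
A user transmitting with power $x\in\mathcal E$ has utility $\log_2(1+\theta x/I_p(\theta))-\beta x$, where $\beta>0$. Put
\[
\bar p=\frac1{\beta\ln2},\qquad \theta_0=\frac{N_0}{\bar p}.
\]
The next two assumptions hold throughout.

\begin{assumption}\label{as:f}
The density $f$ has finite mean, and $\bar F(\theta_0)>0$.
\end{assumption}

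\begin{assumption}\label{as:E}
$\mathcal E=[0,E_{\max}]$ with $\bar p\le E_{\max}<\infty$.
\end{assumption}

The best response to $p$ is then
\begin{equation}\label{eq:BR}
\mathcal{BR}(p)(\theta)=\big(\bar p-I_p(\theta)/\theta\big)_+,
\end{equation}
and an equilibrium $p^*$ is a fixed point of $\mathcal{BR}$. Users with $\theta\le\theta_0$ always respond with silence. We call the other users \emph{active}.

\section{Problem formulation: the settling time}\label{sec:form}
\subsection{The update rule}
Algorithm~1 of~\cite{WWHS} starts from any profile $p_0$ and sets $p_{k+1}=\mathcal{BR}(p_k)$. We call $p_0=0$ the \emph{silent start}. Under NOMA the equilibrium is unique and gives positive power to the active users (Lemma~\ref{lem:red}). These powers become small at high load, so we measure errors relative to them.

\begin{definition}
For NOMA, the \emph{error} of an active user after $k\ge1$ rounds and the \emph{settling time} are
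\begin{align*}
r_k(\theta)&=\sup_{p_0}\frac{|p_k(\theta)-p^*(\theta)|}{p^*(\theta)},\\
K_\varepsilon&=\min\{k:\ r_k(\theta)\le\varepsilon\text{ for all active users }\theta\}.
\end{align*}
\end{definition}

The error is nonincreasing in $k$, since $p_1$ is itself an admissible initial profile.

\subsection{Rank coordinates}
Define the \emph{active load} and the \emph{rank} of an active user by
\[
T=\alpha\bar F(\theta_0),\qquad t(\theta)=T-\alpha\bar F(\theta).
\]
The measure $\alpha f(\theta)\,d\theta$ on active users becomes Lebesgue measure on $(0,T)$. We identify users with ranks through the quantile function $\theta(t)$, which discards only a null set of gains. The function $b(t)=\bar p\,\theta(t)-N_0$ is positive, nondecreasing and integrable. By~\eqref{eq:BR}, the received powers $q_k(t)=\theta(t)p_k(\theta(t))$ satisfy $0\le q_1\le b$ and, for $k\ge1$,
\begin{equation}\label{eq:iter}
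q_{k+1}=(b-V_\eta q_k)_+,\quad V_\eta g(t)=\int_0^tg+\eta\int_t^Tg.
\end{equation}
This map reverses order. We write $z_k$ for the received powers under the silent start. They satisfy~\eqref{eq:iter} for all $k\ge0$, with $z_0=0$ and $z_1=b$.

\section{Updates under CDMA and imperfect cancellation}\label{sec:cdma}
We first ask when the updates converge at all. The sufficiency part below is the usual spectral radius argument (compare~\cite{SPB}). For this kernel the radius is explicit, and the condition is also necessary.

\begin{theorem}\label{thm:eta}
Let $\alpha_\eta=\ln(1/\eta)/(1-\eta)$ for $0<\eta<1$, and $\alpha_1=1$. If $\alpha<\alpha_\eta$, then for every $f$ the equilibrium is unique, and the received powers converge to it in $L^1$ from every start. If $\alpha\ge\alpha_\eta$, there is a density $f$ for which they do not converge from the silent start.
\end{theorem}

\begin{proof}
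Let $\psi(t)=\eta^{-t/T}$ and $\lambda=T/\alpha_\eta$. Direct integration gives
\[
V_\eta\psi=\lambda\psi,\qquad \int_0^T\frac{V_\eta g}{\psi}=\lambda\int_0^T\frac g\psi .
\]
Hence~\eqref{eq:iter} is $\lambda$-Lipschitz in the norm $\int|g|/\psi$. Since $T\le\alpha$, the first claim follows from Banach's theorem.

Now let $\alpha\ge\alpha_\eta$, and let $f$ be uniform on $[2\theta_0,2\theta_0+\delta]$. Then $T=\alpha$, $\lambda\ge1$, and $b\to N_0$ uniformly as $\delta\to0$. For a constant $c$, the only solution of $g+V_\eta g=c$ is
\[
g(t)=\frac{c\,e^{-(1-\eta)t}}{1+\eta\int_0^Te^{-(1-\eta)s}ds}.
\]
Thus $\mathrm{Id}+V_\eta$ is injective on $C[0,T]$, and it is invertible because $V_\eta$ is compact. For small $\delta$, the solution of $q+V_\eta q=b$ therefore satisfies $q\ge h\psi$ for some $h>0$. If $z_{2n}\le q-h\psi$, then $z_{2n+1}\ge q+h\psi$, and so $z_{2n+2}\le q-h\psi$. The hypothesis holds for $n=0$, so consecutive iterates always differ by at least $2h\psi$.
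\end{proof}

\begin{example}\label{ex:cdma}
Take CDMA and Rayleigh fading, with $\bar F(\theta)=e^{-\theta/\sigma^2}$. The numbers $x_k=(I_{p_k}-N_0)/(\bar p\sigma^2)$ obey $x_{k+1}=Te^{-x_k}$. If $T>e$, the fixed point of this injective map is repelling. The updates then fail to converge unless the initial interference equals its equilibrium value.
\end{example}

\section{Updates under NOMA}\label{sec:noma}
From now on $\eta=0$, so that $V_\eta=V$.

\subsection{Reduction to a saturated recursion}
Two rounds of the oscillating iteration make one step of a monotone recursion. For an integrable function $q\ge0$, define
\begin{equation}\label{eq:u}
u_0=q,\qquad u_{n+1}=\min\{q,V^2u_n\},
\end{equation}
and put $v_n=\max\{u_n,Vu_{n-1}\}$ for $n\ge1$. Since $u_1\le u_0$, both sequences are nonincreasing in $n$. As $Vu_{n-1}$ and $V^2u_{n-1}$ are nonnegative nondecreasing functions,
\begin{equation}\label{eq:v}
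v_n(s)\le V^2u_{n-1}(s')\quad\text{whenever }s'\ge s+1.
\end{equation}
Dropping the minimum in~\eqref{eq:u} gives the Picard estimate
\begin{equation}\label{eq:picard}
v_n(t)\le\Big(\frac{t^{2n}}{(2n)!}+\frac{t^{2n-1}}{(2n-1)!}\Big)\sup_{s\le t}q(s).
\end{equation}

\begin{lemma}\label{lem:red}
At every load, NOMA has a unique equilibrium. Its received power is
\begin{equation}\label{eq:q}
q(t)=b(t)-\int_0^te^{-(t-s)}b(s)\,ds,
\end{equation}
and $e^tq(t)$ is positive and nondecreasing on $(0,T)$. For this $q$,
\begin{gather}
z_{2n}=q-u_n,\qquad z_{2n+1}=q+Vu_n,\label{eq:z}\\
u_n/q\le r_{2n}\le v_n/q\qquad(n\ge1).\label{eq:sand}
\end{gather}
Moreover, $K_\varepsilon<\infty$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
The function~\eqref{eq:q} solves $q+Vq=b$, and
\[
e^tq(t)=b(t)+\int_0^te^s\big(b(t)-b(s)\big)\,ds
\]
is positive and nondecreasing. So $q$ is a fixed point of~\eqref{eq:iter}. Substituting $b=q+Vq$ in~\eqref{eq:iter} gives~\eqref{eq:z} by induction. For any start we have $z_0\le q_1\le z_1$, so order reversal places $q_k$ between $z_{k-1}$ and $z_k$. This gives the upper bound in~\eqref{eq:sand}, and the silent start gives the lower bound. Finally, $\sup_{s\le t}q(s)\le e^Tq(t)$, so~\eqref{eq:picard} shows that $v_n/q\to0$ uniformly. This proves convergence from every start, and hence uniqueness.
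\end{proof}

\subsection{Analysis of the front}
The next estimate is the technical core of the paper. For $\gamma\in\{0,1\}$, let $\omega_\gamma>1$ solve $\omega_\gamma\ln\omega_\gamma=\omega_\gamma+\gamma$. Thus $\omega_0=e$ and $\omega_1\approx3.5911$.

\begin{proposition}[Front estimate]\label{prop:front}
For every $L\ge1$ there are $t_0\ge1$ and $C$ with the following property. Let $t\ge t_0$ and $q(s)=e^{-\gamma s}w(s)$, where $w\ge0$ is integrable on $(0,t+2]$, $w(1)>0$, and
\begin{equation}\label{eq:H}
w(s)\le L(1+|s-s'|)^2w(s')
\end{equation}
for $s\in(0,t]$ and $s'\in[1,t]$. Put
\[
\Lambda=\tfrac32\ln t+\ln\frac{w(t)}{w(1)},\qquad y=2n-\omega_\gamma t+\frac{\Lambda}{\ln\omega_\gamma},
\]
and $J=\int_t^{t+2}w(s)\,ds/w(t)$. If $-L\le y\le2\sqrt t$, then the solution of~\eqref{eq:u} satisfies
\begin{align}
u_n(t)&\ge C^{-1}(1+|y|)\,\omega_\gamma^{-y}q(t),\label{eq:lo}\\
V^2u_{n-1}(t+2)&\le C(1+J)(1+|y|)\,\omega_\gamma^{-y}q(t).\label{eq:up}
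\end{align}
\end{proposition}

The proof, in Appendix~\ref{app:front}, reads~\eqref{eq:u} as an optimal stopping problem for a random walk. To apply the estimate we impose a condition on the fading law above the cutoff $\theta_0$.

\begin{assumption}[Regular fading]\label{as:reg}
The density is positive on $[\theta_0,\theta_{\max})$, and there are $C_f\ge1$ and $a\in[0,2)$ such that, for $\theta_0\le\theta\le\theta'<\theta_{\max}$,
\[
\frac1{C_f}\Big(\frac{\bar F(\theta')}{\bar F(\theta)}\Big)^a\le\frac{f(\theta')}{f(\theta)}\le C_f .
\]
\end{assumption}

For $T>1$, let $\theta_\alpha$ be the gain with $\alpha\bar F(\theta_\alpha)=1$. Its rank is $T-1$.

\begin{theorem}[Settling time]\label{thm:main}
Under Assumption~\ref{as:reg}, there are $t_0,C,\varepsilon_0>0$, depending only on $f$ and $\theta_0$, such that the following hold.
\begin{itemize}
\item[(a)] Let user $\theta$ have rank $t\in[t_0,T-1]$, and put
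\[
\kappa(\theta)=et-\tfrac32\ln t+\ln f(\theta).
\]
If $y=k-\kappa(\theta)\in[0,\sqrt t\,]$, then
\[
C^{-1}(1+y)e^{-y}\le r_k(\theta)\le C(1+y)e^{-y}.
\]
\item[(b)] For each fixed $\varepsilon\in(0,\varepsilon_0)$, as $\alpha\to\infty$,
\begin{equation}\label{eq:K}
K_\varepsilon=eT-\tfrac32\ln T+\ln f(\theta_\alpha)+O(1).
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The tolerance affects only the $O(1)$ term. After a wait proportional to the load, the error passes between any two fixed small levels in a bounded number of rounds.

\begin{corollary}\label{cor:tail}
Suppose that $f\asymp\bar F^{1+\xi}$ on $[\theta_0,\theta_{\max})$, where $-1\le\xi<1$. For fixed small $\varepsilon$,
\[
K_\varepsilon=eT-\big(\tfrac52+\xi\big)\ln T+O(1).
\]
\end{corollary}

\begin{proof}
Assumption~\ref{as:reg} holds with $a=1+\xi$, and $f(\theta_\alpha)\asymp T^{-1-\xi}$.
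\end{proof}

\begin{example}
Gains uniform on an interval with $\theta_0$ in its interior have $\xi=-1$, so the coefficient of $-\ln T$ is $3/2$. Rayleigh and Nakagami fading have a hazard rate $f/\bar F$ bounded away from zero and infinity on $[\theta_0,\infty)$, so the coefficient is $5/2$. For $\bar F(\theta)=(1+\theta)^{-\nu}$ with $\nu>1$, it is $5/2+1/\nu$. Under Rayleigh fading at high load, NOMA thus needs about $e$ rounds per unit of active load, whereas CDMA does not settle (Example~\ref{ex:cdma}).
\end{example}

\begin{remark}
For constant $q$, the Picard estimate~\eqref{eq:picard} becomes small after $et-\frac12\ln t+O(1)$ rounds. The true value is smaller by $\ln t$. The saving comes from the nonnegativity of power, since a user cannot undershoot by more than its equilibrium power.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} concerns users who react myopically and simultaneously. A planner who knows $f$ can evaluate~\eqref{eq:q} directly.
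\end{remark}

\section{Settling time comparison between populations}\label{sec:comp}
\subsection{The slowest population}
Theorem~\ref{thm:main} fixes the fading law as the load grows. A guarantee that holds for all laws at once has a larger leading constant. The same constant occurs for minimum-weight paths in the complete graph~\cite{ABL}.

\begin{theorem}\label{thm:worst}
There is an absolute constant $\varepsilon_1>0$ such that, for fixed $\varepsilon\in(0,\varepsilon_1)$ and $\alpha\to\infty$,
\[
\sup_fK_\varepsilon=\omega_1\alpha-\frac{3}{2\ln\omega_1}\ln\alpha+O(1).
\]
The supremum is over all densities satisfying Assumption~\ref{as:f}. It is attained up to $O(1)$ by uniform densities on sufficiently short intervals above $\theta_0$.
\end{theorem}

\begin{proof}
Let $\tilde u_n,\tilde v_n$ correspond to $\tilde q(t)=e^{-t}$ on $(0,\infty)$, and put $Wg(t)=\int_0^te^sg(t-s)\,ds$. For any $f$, Lemma~\ref{lem:red} gives $q(t-s)\le e^sq(t)$. Hence $V(gq)\le q\,Wg$ on $(0,T)$ for $g\ge0$, with equality when $q=\tilde q$. The operator $W$ preserves order, and it preserves the class of nonnegative nondecreasing functions. Induction in~\eqref{eq:u} therefore gives
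\[
v_n(t)/q(t)\le e^t\tilde v_n(t)\le e^\alpha\tilde v_n(\alpha),\qquad 0<t<T.
\]
Apply~\eqref{eq:v} and~\eqref{eq:up} with $\gamma=1$, $w\equiv1$, $t=\alpha$ and $y\in[y_\varepsilon,y_\varepsilon+2)$, where $y_\varepsilon$ is a large constant. With~\eqref{eq:sand}, this proves the upper bound.

For the lower bound, take $t=\alpha-1$ and the $n$ for which $y\in[0,2)$. By~\eqref{eq:lo}, $e^t\tilde u_n(t)\ge2\varepsilon_1$ for an absolute $\varepsilon_1>0$. Let $f$ be uniform on $[2\theta_0,2\theta_0+\delta]$, and let $\delta\to0$ with $\alpha$ and $n$ fixed. Then $q\to N_0\tilde q$ and $u_n\to N_0\tilde u_n$ uniformly on $(0,\alpha)$. For small $\delta$, \eqref{eq:sand} gives $r_{2n}\ge\varepsilon_1$ at rank $t$, so $K_\varepsilon>2n$.
\end{proof}

\subsection{Finite populations}
So far $N\to\infty$ was taken before $\alpha\to\infty$. The limits can also be taken together. Let $N$ users have independent gains $\theta_1,\dots,\theta_N$ with density $f$, and replace~\eqref{eq:I} by
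\[
I_p(\theta_i)=N_0+\frac1{n_s}\sum_{j:\,\theta_j<\theta_i}p(\theta_j)\theta_j .
\]
Let $K^N_\varepsilon$ be the settling time of this game, which is now random. We keep $\alpha=N/n_s$ and $T=\alpha\bar F(\theta_0)$.

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{as:reg} hold, and let $N\to\infty$ with $\sqrt N\le n_s=o(N)$. For every sufficiently small fixed $\varepsilon>0$,
\[
K^N_\varepsilon=eT-\tfrac32\ln T+\ln f(\theta_\alpha)+O_P(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Triangularity alone guarantees that one more user settles in each round. The theorem shows that, on average, about $n_s/e$ users do.

\section{Individual behaviors before the equilibrium}\label{sec:ind}
Until the front reaches a user, that user switches on and off. When on, it can use of order $\alpha$ times its equilibrium power.

\begin{proposition}[On--off transient]\label{prop:onoff}
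Let Assumption~\ref{as:reg} hold. Take the silent start, fix $\theta\in(\theta_0,\theta_{\max})$, and let $\alpha\to\infty$. Write $t=t(\theta)$.
\begin{itemize}
\item[(a)] User $\theta$ is silent exactly in rounds $0,2,4,\dots,k_\theta$, where $k_\theta=et-\frac32\ln t+O(1)$.
\item[(b)] Fix $\vartheta\in(\theta_0,\theta_{\max})$. If $k$ is odd and $k/t(\vartheta)\to e$, then $p_k(\theta)\to\bar p\,(1-\vartheta/\theta)_+$. In contrast, $p^*(\theta)\asymp1/\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
Constants may depend on $\theta$. By~\eqref{eq:qphi} in Appendix~\ref{app:main}, $q\lesssim1/\alpha$ on $(0,t]$ and $q\asymp1/\alpha$ on $[1,t]$.

(a) By~\eqref{eq:z}, the user transmits in every odd round, and it is silent in round $2n$ exactly when $u_n(t)=q(t)$. Since $u_n$ is nonincreasing in $n$, these rounds form an initial segment of the even integers. Theorem~\ref{thm:main}(a) bounds $k_\theta$ from above.

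For the lower bound, \eqref{eq:lo} and monotonicity in $n$ give $u_n(s)\ge c\,q(t)$ whenever $t/2\le s\le t$ and $2n\le es-\frac32\ln s$. Here $c>0$ is a constant. Put $h=\sqrt{2/c}$. If $2n\le e(t-h)-\frac32\ln t$, then
\[
V^2u_n(t)\ge c\,q(t)\int_{t-h}^t(t-s)\,ds=q(t),
\]
so the user is silent in round $2n+2$.

(b) Write $k=2n+1$. At a fixed active gain below $\vartheta$, Theorem~\ref{thm:main}(a) gives $u_n/q\to0$. At a fixed gain above $\vartheta$, part (a) gives $u_n/q=1$ for large $\alpha$. Rescale ranks by $\alpha$ and use bounded convergence in $z_k=q+Vu_n$. For $\theta\le\vartheta$ this gives $z_k(t)\to0$. For $\theta>\vartheta$ it gives
\[
z_k(t)=\int_{t(\vartheta)}^tq+o(1)=\bar p\,(\theta-\vartheta)+o(1),
\]
because $Vq=b-q$. Dividing by $\theta$ finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
With perfect cancellation, selfish power updates converge at every load, whereas under CDMA they can oscillate forever. For regular fading the equilibrium spreads from weak to strong users, and we have found the duration of this process up to an additive constant. We have not identified the constant term or a limiting shape for the front. The settling time also remains open for binding power caps, for imperfect cancellation below the threshold of Theorem~\ref{thm:eta}, and for spreading lengths much smaller than $\sqrt N$.

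\appendices
\section{Proof of Proposition~\ref{prop:front}}\label{app:front}
Constants depend only on $L$, and $t$ is large. We use the following ballot estimate~\cite[Sec.~2.1]{Aidekon}. If $(X_j)$ is a centered non-lattice random walk with finite variance, started at $x\ge0$, then for all $h\ge0$ and $m\ge0$,
\begin{equation}\label{eq:ballot}
\Prob\Big(\min_{j\le m}X_j\ge0,\ X_m\le h\Big)\le C\,\frac{(1+x)(1+h)^2}{(1+m)^{3/2}}.
\end{equation}
The constant depends only on the step distribution, which is fixed below.

\subsection{An optimal stopping problem}
Put $t'=t$ when proving~\eqref{eq:lo}, and $t'=t+2$ when proving~\eqref{eq:up}. Write $\omega=\omega_\gamma$ and set
\begin{gather*}
x=y+L+1,\qquad \rho=(2n-x)/t',\\
\mu=1+\gamma/\rho,\qquad \Delta=2n(\mu-\ln\rho).
\end{gather*}
Then $x\ge1$ and $x\asymp1+|y|\lesssim\sqrt n$. By~\eqref{eq:H}, $\Lambda=O(\ln t)$. Also
\[
\omega-\rho=\big(\Lambda/\ln\omega+O(1)\big)/t',
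\]
so $2\le\rho\le4$ and $1\le\mu\le2$. The function $1+\gamma/\rho-\ln\rho$ vanishes at $\rho=\omega$, where its derivative is $-(\ln\omega)/\omega$. Since $2n=\omega t+O(\sqrt t)$, Taylor's formula gives
\begin{equation}\label{eq:Delta}
\Delta=\Lambda+O(1),\qquad e^{-\mu x}\asymp\omega^{-y}.
\end{equation}

Let $G_1,G_2,\dots$ be independent with density $se^{-s}$ on $(0,\infty)$. Put $\Gamma_j=G_1+\dots+G_j$ and
\[
X_j=x+\Gamma_j-2j,\qquad t_j=t'-\frac{\Gamma_j}\rho=\frac{2(n-j)-X_j}{\rho}.
\]
The walk $X$ is centered and its steps are at least $-2$. A change of variables gives
\[
V^2g(s)=\rho^{-2}\E\big[e^{G_1}g(s-G_1/\rho)\big].
\]
Thus~\eqref{eq:u} is the backward induction for stopping with cost $\Pi_j=\rho^{-2j}e^{\Gamma_j}q(t_j)$. For the respective choices of $t'$,
\[
u_n(t)=\min_{0\le\tau\le n}\E\Pi_\tau,\quad V^2u_{n-1}(t+2)=\min_{1\le\tau\le n}\E\Pi_\tau,
\]
where $\tau$ ranges over stopping times. We have $\Pi_j=e^{-\gamma t'}w(t)e^{-\mu x}R_j$, with
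\[
R_j=e^{\mu X_j}\,e^{j\Delta/n}\,w(t_j)/w(t).
\]
By~\eqref{eq:Delta}, it suffices to prove that $\E R_\tau\lesssim(1+J)x$ for some $\tau\ge1$ when $t'=t+2$, and that $\E R_\tau\gtrsim x$ for every $\tau$ when $t'=t$.

Choose a constant $D$ with $|\Delta|\le D\ln(1+n)$, and put $m_j=1+\min\{j,n-j\}$. Concavity gives $(i/n)\ln(1+n)\le\ln(1+i)$ for $0\le i\le n$. Together with~\eqref{eq:Delta}, this yields
\begin{align}
m_j^{-D}&\le e^{j\Delta/n}\le m_j^D, && j\le n/2,\label{eq:early}\\
m_j^{-D}&\lesssim\frac{e^{j\Delta/n}w(1)}{n^{3/2}w(t)}\lesssim m_j^D, && j>n/2.\label{eq:late}
\end{align}
Finally, put $A=D+5$ and $g_j=A\ln m_j$.

\subsection{The upper bound}
Let $E_j$ be the event that $j$ is the first index with $X_j\le-g_j$. Since $X_0\ge1$, the event $E_0$ is empty. Let $\tau=j$ on $E_j$, and $\tau=n$ if none of $E_1,\dots,E_n$ occurs. In the latter case $X_n>0$, so $t_n<0$ and $R_n=0$. On $E_j$ we have $e^{\mu X_j}\le m_j^{-A}$.

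Let $j\le n/2$. On $E_j$ we have $t'-j\le t_j\le t'$. The density of $t_j$ is at most $4$, so~\eqref{eq:H} and~\eqref{eq:early} give
\begin{equation}\label{eq:sum1}
\E[R_j;E_j]\le\frac{4m_j^{D-A}}{w(t)}\int_{t'-j}^{t'}w\lesssim\frac{1+J}{m_j^2}.
\end{equation}

Let $j>n/2$. The steps are at least $-2$ and $|g_j-g_{j-1}|\le A$. Hence on $E_j$,
\begin{equation}\label{eq:above}
X_i\ge-g_i-A-2\quad\text{for all }i\le j.
\end{equation}
In particular $t_j\lesssim m_j$ and $t_j\le t/2+O(\sqrt t)\le t$. By~\eqref{eq:H}, $w(t_j)\lesssim m_j^2w(1)$, and then~\eqref{eq:late} gives $R_j\lesssim n^{3/2}m_j^{-3}$.

To bound $\Prob(E_j)$, suppose that the minimum of $X_0,\dots,X_j$ occurs at time $i$ and lies in $(-d-1,-d]$, with $d$ an integer. By~\eqref{eq:above}, $0\le d\le g_i+A+2$. The walk $X+d+1$ is nonnegative up to time $j$. It is at most $1$ at time $i$, and at most $d+1$ at time $j$. Applying~\eqref{eq:ballot} before and after time $i$, and summing over $d$, we obtain
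\[
\Prob(E_j)\lesssim x\sum_{i=0}^j\frac{(1+g_i)^4}{(1+i)^{3/2}(1+j-i)^{3/2}}.
\]
For $i\le j/2$ use $g_i\le A\ln(1+i)$. For $i>j/2$ use
\[
g_i\le A\ln(1+n-i)\le g_j+A\ln(1+j-i).
\]
It follows that $\Prob(E_j)\lesssim xn^{-3/2}(1+g_j)^4$. Therefore $\E[R_j;E_j]\lesssim x(1+g_j)^4m_j^{-3}$. Summing this bound and~\eqref{eq:sum1} over their ranges of $j$ proves~\eqref{eq:up}.

\subsection{The lower bound}
We construct a martingale that lies below a constant multiple of $R_j$. Let
\[
H_0=\{X_j\ge-5\text{ for all }j\le n,\ X_n\le-4\}.
\]
On $H_0$ we have $t_n\ge1$, so every $t_j$ lies in $[1,t]$.

We first bound $\Prob(H_0)$ by the classical cyclic-shift argument~\cite{Takacs}. Take $n$ steps, each at least $-2$, with sum $-h<0$, and extend them periodically in both directions. The running minimum of the partial sums falls by $h$ in each period, and by at most $2$ at each new record. So there are at least $h/2$ records per period. A cyclic shift that ends at a record attains its minimum at its last step. By exchangeability,
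\begin{equation}\label{eq:H0}
\Prob(H_0)\ge\frac{x+4}{2n}\,\Prob(-5\le X_n\le-4)\gtrsim xn^{-3/2}.
\end{equation}
The last step applies Stirling's formula to the gamma density of $\Gamma_n$, using $x\lesssim\sqrt n$.

For $B\ge5$, let $H=H_0\cap\{X_j\ge2g_j-B\text{ for all }j\le n\}$. On $H_0$ the added condition can fail only at an index with $2g_j>B-5$. Applying~\eqref{eq:ballot} to $X+5$ before and after such an index gives
\[
\Prob(H_0\setminus H)\lesssim xn^{-3/2}\sum_{j:\,2g_j>B-5}(1+g_j)^3m_j^{-3/2},
\]
with a constant independent of $B$. The sum tends to zero as $B\to\infty$, uniformly in $n$. By~\eqref{eq:H0}, we can fix $B$ so that $\Prob(H)\gtrsim xn^{-3/2}$.

Let $M_j=\Prob(H\mid G_1,\dots,G_j)$. We claim that
\begin{equation}\label{eq:mart}
R_j\gtrsim n^{3/2}M_j,\qquad 0\le j\le n.
\end{equation}
We may assume $M_j>0$. Then $t_j\in[1,t]$ and $X_j\ge\max\{-5,2g_j-B\}$. Put $Y_j=6+X_j\ge1$. We have
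\[
M_j\lesssim\frac{Y_j}{(1+n-j)^{3/2}},\qquad e^{\mu X_j}\gtrsim e^{g_j}e^{X_j/2}\gtrsim m_j^AY_j^3,
\]
where the first bound is~\eqref{eq:ballot}.

If $j\le n/2$, then $1+t-t_j\le2m_jY_j$, so $w(t_j)\gtrsim w(t)(m_jY_j)^{-2}$. By~\eqref{eq:early}, $R_j\gtrsim Y_j\gtrsim n^{3/2}M_j$. If $j>n/2$, then $t_j\le3m_j$, so $w(t_j)\gtrsim w(1)m_j^{-2}$. By~\eqref{eq:late}, $R_j\gtrsim n^{3/2}\ge n^{3/2}M_j$. This proves~\eqref{eq:mart}.

For every stopping time $\tau\le n$, optional stopping now gives
\[
\E R_\tau\gtrsim n^{3/2}\E M_\tau=n^{3/2}\Prob(H)\gtrsim x,
\]
which proves~\eqref{eq:lo}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first isolate a step that is used again for finite populations. Call a positive integrable function $q$ on $(0,T)$, $T>2$, \emph{$L$-regular} if~\eqref{eq:H} holds with $w=q$ and $t=T-1$, and
\begin{equation}\label{eq:R}
q(s)\le Le^{2(s'-s)}q(s'),\qquad 0<s\le s'<T.
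\end{equation}
Put $\kappa_q(t)=et-\frac32\ln t-\ln(q(t)/q(1))$.

\begin{lemma}\label{lem:net}
Let $q$ be $L$-regular, with $\int_{T-1}^Tq\le L'q(T-1)$. For every $\varepsilon>0$ there is $C=C(L,L',\varepsilon)$ such that $v_n\le\varepsilon q$ on $(0,T)$ whenever $T\ge C$ and $2n\ge\kappa_q(T-1)+C$.
\end{lemma}

\begin{proof}
Let $1\le t\le T-1$. The hypotheses give $\int_t^{t+2}q\lesssim q(t)$. By~\eqref{eq:up} with $\gamma=0$ and monotonicity in $n$, there are constants $t_1,y_1$ such that
\[
V^2u_{n-1}(t+2)\le\varepsilon q(t)/(Le^2)
\]
whenever $t\ge t_1$ and $2n\ge\kappa_q(t)+y_1$. By~\eqref{eq:v} and~\eqref{eq:R}, we then have $v_n\le\varepsilon q$ on $[t,t+1)$. Also, \eqref{eq:H} and $(T-1)/t\le T-t$ give
\[
\kappa_q(T-1)-\kappa_q(t)\ge e(T-1-t)-\tfrac72\ln(T-t)-\ln L,
\]
which is bounded below. This covers $[t_1,T)$. On $(0,t_1)$, \eqref{eq:picard} and~\eqref{eq:R} give $v_n\le\varepsilon q$ as soon as $n$ exceeds a constant.
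\end{proof}

For $0<\zeta\le T$, put $\varphi(\zeta)=\bar p/(\alpha f(\theta))$, where $\alpha\bar F(\theta)=\zeta$. Assumption~\ref{as:reg} says that
\begin{equation}\label{eq:phi}
C_f^{-1}\le\varphi(\zeta')/\varphi(\zeta)\le C_f(\zeta/\zeta')^a,\qquad\zeta'\le\zeta.
\end{equation}
We have $b(t)=\int_{T-t}^T\varphi$. Integrating~\eqref{eq:q} by parts gives $q(t)=\int_0^te^{-s}\varphi(T-t+s)\,ds$. Hence
\begin{equation}\label{eq:qphi}
\begin{aligned}
q(t)&\lesssim\varphi(T-t), &&0<t<T,\\
q(t)&\asymp\varphi(T-t), &&1\le t\le T-1.
\end{aligned}
\end{equation}
By~\eqref{eq:phi}, \eqref{eq:qphi} and Lemma~\ref{lem:red}, $q$ is $L$-regular with $L$ independent of $\alpha$. For $t>T-1$ we have $q(t)\le q(T-1)+\int_{T-t}^1\varphi$. Since $a<2$,
\[
\int_{T-1}^Tq\le q(T-1)+\int_0^1\zeta\varphi(\zeta)\,d\zeta\lesssim q(T-1).
\]
So $J$ is bounded in Proposition~\ref{prop:front}, uniformly for $t\le T-1$. Finally, \eqref{eq:qphi} and $\varphi(T-1)\asymp\varphi(T)$ give $\kappa_q(t)=\kappa(\theta(t))+O(1)$ for $1\le t\le T-1$.

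For part (a), choose $n,n'$ with $k-1\le2n\le k\le2n'\le k+1$. By~\eqref{eq:v}, \eqref{eq:sand} and monotonicity of the error,
\[
u_{n'}(t)\le q(t)\,r_k(\theta)\le V^2u_{n-1}(t+2).
\]
Both $2n-\kappa_q(t)$ and $2n'-\kappa_q(t)$ equal $y+O(1)$. After enlarging $L$ and $t_0$, Proposition~\ref{prop:front} with $\gamma=0$ applies to both sides and gives the claim.

In part (b), the lower bound follows from part (a) at $\theta=\theta_\alpha$ with $y\in[0,1)$. The upper bound follows from Lemma~\ref{lem:net} and~\eqref{eq:sand}. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Write $S=n_s$, so that $\alpha\le S$ and $\alpha\to\infty$. Let $m$ be the number of active users, and put $\hat T=m/S$. Its mean is $T$ and its variance is at most $N/S^2\le1$. Hence $\hat T=T+O_P(1)$.

\subsection{The equilibrium profile}
Order the active gains as $\theta_{(1)}<\dots<\theta_{(m)}$. Put $b_i=\bar p\,\theta_{(i)}-N_0$ and $\zeta_i=\alpha\bar F(\theta_{(i)})$, with $\zeta_0=T$ and $\zeta_{m+1}=0$. The equations $Q_i+S^{-1}\sum_{j<i}Q_j=b_i$ have the positive solution
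\begin{equation}\label{eq:Q}
Q_i=\sum_{j=1}^i(1-1/S)^{i-j}\int_{\zeta_j}^{\zeta_{j-1}}\varphi .
\end{equation}
These are the received powers at the equilibrium, which is unique by triangularity. In this appendix, let $q$ be the step function on $(0,\hat T]$ that equals $Q_i$ on $((i-1)/S,i/S]$.

Given $m$, the spacings $\zeta_{i-1}-\zeta_i$ are distributed as $m+1$ independent exponential variables, normalized to have sum $T$. There are at most $S^2$ runs of $S$ consecutive spacings. Chernoff's bound and a union bound show that, with probability tending to one, every such run has total length in $[1/2,2]$. We work on this event. It implies
\[
|\zeta_i-\zeta_j|\le2\big(1+|i-j|/S\big),\qquad \tfrac12\le\zeta_{m-S}\le4.
\]

Grouping the terms of~\eqref{eq:Q} in runs and using~\eqref{eq:phi} gives $Q_i\lesssim\varphi(\zeta_i)$. Keeping only the last $S$ terms gives $Q_i\gtrsim\varphi(\zeta_i)$ for $S\le i\le m-S$. Also $Q_{i+1}\ge(1-1/S)Q_i$. Hence $q$ is $L$-regular on $(0,\hat T)$ for a deterministic $L$, with $q(1)\asymp\varphi(T)$ and $q(\hat T-1)\asymp\varphi(1)$. Consequently
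\begin{equation}\label{eq:kq}
\kappa_q(\hat T-1)=eT-\tfrac32\ln T+\ln f(\theta_\alpha)+O_P(1).
\end{equation}
Moreover,
\[
\int_{\hat T-1}^{\hat T}q\le Q_{m-S}+\frac1S\sum_{i\le m:\,\zeta_i<4}\int_{\zeta_i}^4\varphi .
\]
The last term has unconditional expectation $\int_0^4\zeta\varphi(\zeta)\,d\zeta\lesssim\varphi(1)$. By Markov's inequality, Lemma~\ref{lem:net} applies with $L'=O_P(1)$.

\subsection{Comparison with the continuous recursion}
For $t\in((i-1)/S,i/S]$, put $\hat Vg(t)=Vg((i-1)/S)$. The finite iteration is~\eqref{eq:iter} with $\hat V$ in place of $V_\eta$. The proof of~\eqref{eq:sand} used only linearity and positivity of the operator, together with $q+Vq=b$ and $q>0$. So~\eqref{eq:sand} holds for the sequences $\hat u_n,\hat v_n$ defined from $q$ and $\hat V$. Let $u_n,v_n$ be defined from the same $q$ and $V$. For $g\ge0$,
\begin{equation}\label{eq:Vhat}
Vg(t-1/S)\le\hat Vg(t)\le Vg(t).
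\end{equation}
Thus $\hat v_n\le v_n$, and Lemma~\ref{lem:net} with~\eqref{eq:kq} gives the upper bound on $K^N_\varepsilon$.

For the lower bound, put $t=\hat T-4$ and choose $n$ with $2n-\kappa_q(t)\in[0,2)$. Then $2n=\kappa_q(\hat T-1)+O(1)$. For large $\hat T$ this gives $2n\le3\hat T\le3S$. Put $\delta=e^{-6}/L$. We claim that
\[
\hat u_j(s+2j/S)\ge\delta u_j(s),\qquad s\le t,\quad 0\le j\le n.
\]
This is clear for $j=0$. For the induction step, put $s'=s+2(j+1)/S\le s+3$. By~\eqref{eq:R}, $q(s')\ge\delta q(s)$. By~\eqref{eq:Vhat},
\[
\hat V^2\hat u_j(s')\ge V^2\hat u_j(s+2j/S)\ge\delta V^2u_j(s).
\]
Taking the minimum of the two bounds proves the claim.

Since $t+2n/S\le\hat T-1$, \eqref{eq:lo} and~\eqref{eq:H} now give
\[
\hat u_n(t+2n/S)\gtrsim q(t)\gtrsim q(t+2n/S),
\]
with deterministic constants. Some user therefore has error at least a fixed positive constant in round $2n$. For $\varepsilon$ below that constant, $K^N_\varepsilon>2n$, and~\eqref{eq:kq} gives the lower bound. \qed

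\end{document}
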